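# Globally solving optimal power flow problems with few active nodes and cycles: a sharp voltage threshold for polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the optimal power flow problem in networks whose lines are series impedances with nonnegative resistance and reactance. A node is passive if it consumes a fixed nonnegative amount of active and of reactive power, and active otherwise. Let $k$ be the number of active nodes plus the number of independent cycles, and suppose that every lower voltage limit is at least $\rho$ times every upper limit. For each fixed $\rho>1/\sqrt2$ we find a global optimum, up to an error $\varepsilon$ in the objective and the constraints, in time $(L+\log(1/\varepsilon))^{O(k)}$, where $L$ is the input length. The objective and the operational constraints may be arbitrary polynomials. The threshold is sharp: for each $\rho<1/\sqrt2$ the problem is NP-hard on radial networks with $k=1$. Under the exponential time hypothesis, the exponent cannot be improved to $o(k)$.

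# 1 Introduction

A distribution network carries power from a few sources to many consumers, over lines that form a tree or nearly so. The optimal power flow (OPF) problem asks for its best operating state, subject to the nonconvex power flow equations and to voltage limits. The problem is strongly NP-hard in general [7], and NP-hard already on a star [17]. The star in [17], however, has many generators and one load, which is the opposite of a distribution feeder. This leaves a basic question. If there are few generators, can the problem be solved globally in polynomial time, however many loads there are?

Convex relaxations find the global optimum under conditions on the objective, the injection bounds and the voltage bounds; see [14, 15], the tutorial [18], and the recent hybrid conditions in [10]. Discretization needs no such conditions and allows any number of generators, on trees [11] and on graphs of bounded treewidth [6]. Its running time is polynomial in $1/\varepsilon$, and hence exponential in the number of correct digits.

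Beck, Beck, Levron, Shtof and Tetruashvili [5] proposed a third approach, for a class of radial networks whose feasible set is one-dimensional. Their *tree reduction/expansion method* replaces each subtree by a function of one voltage, and then searches the resulting curves, so that any objective can be handled. It relies on an invertibility assumption which, they remark, does not seem verifiable from the data. When the assumption fails the curves are split, and [5] gives no bound on their number.

Invertibility is closely related to uniqueness of the power flow solution, a subject that goes back to [9]. Later results assume bounds on the loading [8, 21] or a common resistance-to-reactance ratio [12], or work inside a voltage stability region [1, 10].

In this paper we answer the question above for networks of series impedances with nonnegative resistance and reactance. Let $k$ count the independent cycles and the nodes that are not fixed consumers of active and reactive power. Let $\rho$ be a fixed lower bound on the ratio of the smallest lower voltage limit to the largest upper one. We prove the following.

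- If $\rho>1/\sqrt2$, the problem can be solved globally, to accuracy $\varepsilon$ in the objective and the constraints, in time $(L+\log(1/\varepsilon))^{O(k)}$. We assume no convexity, no bound on the loading, and nothing about flow directions or resistance-to-reactance ratios. Voltage limits of up to $\pm17\%$ are covered.
- If $\rho<1/\sqrt2$, the problem is NP-hard for $k=1$, even within the class of [5].
- For every $\rho<1$, an exponent $o(k)$ would contradict the exponential time hypothesis.

The second result shows that having few degrees of freedom does not by itself make the problem easy. Algorithms for a fixed number of quadratic equations [3] do not apply either, since each load contributes two equations. Our algorithm establishes a complexity bound. Its constants are large, and we do not claim that it is practical.

We take from [5] the plan of describing the whole feasible set through subtree transfer functions. We expand these functions in power series, as in holomorphic embedding [20], using the standard least-solution argument for monotone polynomial systems [13]. Covering a set by few analytic charts is an idea of Yomdin [22]. The new ingredients are an invariant cone that yields the constant $1/\sqrt2$, and a way to cut the paths between generators into pieces whose sensitivity is bounded independently of their length.

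## 1.1 Paper layout

Sect. 2 recalls the network model and Sect. 3 states the problem. In Sect. 4 we state the main theorem and two structural theorems, and derive the algorithm. The structural theorems are proved in Sect. 5. Sect. 6 contains the two lower bounds.

## 1.2 Mathematical notation

The imaginary unit is $\mathrm i$, and $a^*$ is the conjugate of $a$. We identify a power or an impedance $a=a^p+\mathrm ia^q$ with the vector $(a^p,a^q)$. Inequalities between such vectors are componentwise, $a\cdot b=a^pb^p+a^qb^q$, and $e=(1,1)$.

In analytic continuation arguments the two components become complex. The product $a\cdot b$ then remains bilinear, $[a]=(|a^p|,|a^q|)$, and $|a|$ is the Euclidean norm of $[a]$. In a rooted tree, $\mathbf{Pa}(j)$ is the parent of $j$ and $\mathbf{Ch}(j)$ is its set of children.

# 2 Power system modeling

We use the model of [5]. The network is a connected graph $G=(\mathcal V,\mathcal E)$ with $\mathcal V=\{1,\dots,n\}$ and $n\ge2$. Each edge $\{h,j\}$ has a nonzero impedance $z_{hj}\ge0$. The voltages $\mathbf v\in\mathbb C^n$ determine the injected powers $\mathbf s=\mathcal Q_Z(\mathbf v)$ by

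$$s_j=v_j\sum_{h:\{h,j\}\in\mathcal E}\Big(\frac{v_j-v_h}{z_{hj}}\Big)^*.$$

Suppose that the power $S$ arrives at $j$ from $h$ along a line of impedance $z$. Put $W=|v_j|^2>0$ and $\ell=|S|^2/W$. Ohm's law gives

$$v_h=v_j\Big(1+\frac{zS^*}{W}\Big),\qquad v_j=v_h\,\frac{W+z^*S}{|v_h|^2}.\tag{1}$$

The power leaving $h$ along this line is $S+z\ell$, and

$$|v_h|^2=W+2z\cdot S+|z|^2\ell.\tag{2}$$

These are the branch flow relations of Baran and Wu [2].

# 3 Terminology and problem statement

## 3.1 The optimal power flow problem

We are given a set $A\subseteq\mathcal V$ of **active** nodes, with $1\in A$. Every other node $j$ is **passive** and has a fixed demand $d_j\ge0$. The problem is

$$
\begin{aligned}
\text{(OPF)}\qquad\min\quad&f=f_0+\textstyle\sum_{i\ge1}|f_i|\\
\text{s.t.}\quad&\mathbf s=\mathcal Q_Z(\mathbf v),\\
&s_j=-d_j,&&j\notin A,\\
&V_j^{min}\le|v_j|\le V_j^{max},&&j\in\mathcal V,\\
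&g_i\ge0,&&i=1,2,\dots
\end{aligned}
$$

The voltage limits are positive and finite. The $f_i$ and $g_i$ are finitely many real polynomials in $\operatorname{re}\mathbf v$, $\operatorname{im}\mathbf v$, $|\mathbf v|$, $\operatorname{re}\mathbf s$ and $\operatorname{im}\mathbf s$. All data are rational, polynomials are listed by monomials with exponents in unary, and $L$ is the total encoding length.

The constraints $g_i\ge0$ can express a reference angle, PV constraints, capability curves, line limits and discrete settings. The objective covers generation cost, losses, and the stability objective of [5]. A node with net generation, a shunt element or a controllable demand must be counted as active.

**Definition 1** The **rank** $k$ and the **voltage ratio** of an instance are

$$k=|A|+(|\mathcal E|-n+1)\qquad\text{and}\qquad\frac{\min_jV_j^{min}}{\max_jV_j^{max}}.$$

## 3.2 Solutions of given accuracy

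Feasible vectors may be irrational, so a tolerance is needed, as in [6, 11].

**Definition 2** Let $0<\varepsilon<1$. A vector $\mathbf v$ is **$\varepsilon$-feasible** if, with $\mathbf s=\mathcal Q_Z(\mathbf v)$, it violates each remaining real constraint by at most $\varepsilon$. An algorithm **solves (OPF) to accuracy $\varepsilon$** if it either reports correctly that no feasible vector exists, or returns a rational $\varepsilon$-feasible $\mathbf v$ with $f(\mathbf v)\le f(\mathbf v')+\varepsilon$ for every feasible $\mathbf v'$.

# 4 The covering method

## 4.1 The main theorem

**Theorem 1** *Fix a rational $\rho\in(1/\sqrt2,1)$. There is a deterministic algorithm that solves every instance of (OPF) with rank $k$ and voltage ratio at least $\rho$ to accuracy $\varepsilon$, using at most*

$$\big(C_\rho(L+\log(1/\varepsilon))\big)^{ck}$$

*bit operations. Here $c$ is an absolute constant and $C_\rho$ depends only on $\rho$.*

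## 4.2 Passive trees

**Definition 3** A **passive tree** is a rooted tree in which each node $j$ has a demand $d_j\ge0$, and each non-root node $j$ is joined to its parent by a nonzero impedance $z_j\ge0$. A **state** consists of numbers $W_j>0$ and $S_j\in\mathbb C$ such that, with $\ell_j=|S_j|^2/W_j$,

$$S_j=d_j+\sum_{h\in\mathbf{Ch}(j)}(S_h+z_h\ell_h),\qquad W_{\mathbf{Pa}(j)}=W_j+2z_j\cdot S_j+|z_j|^2\ell_j,\tag{3}$$

the second equation being imposed at non-root nodes. The **level** of a state is the value of $W_j$ at the root. The state is **$\alpha$-admissible** if $\alpha\le W_j<2\alpha$ for all $j$.

In every state $S_j\ge0$, so $W_j$ is nondecreasing towards the root.

**Theorem 2** (the passive tree theorem) *Let $\alpha>0$, and let $J$ be the set of levels of the $\alpha$-admissible states of a passive tree. If $J\ne\emptyset$, then:*

1. *$J=[w_-,2\alpha)$ for some $w_-$. Each $w\in J$ is the level of exactly one $\alpha$-admissible state, which depends smoothly on $w$. At level $w_-$ some node has $W_j=\alpha$.*
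2. *If $\Phi(w)$ denotes the value of $S_j$ at the root, then on $J$*

$$0<W_j'(w)\le\frac{2\alpha-W_j(w)}{2\alpha-w},\qquad0\le-\Phi'(w)\le\frac{\Phi(w)}{2\alpha-w}.\tag{4}$$

For networks of consumers, this gives a condition on the data under which the method of [5] needs only one curve.

**Corollary 1** *Let $G$ be a tree, let $A=\{1\}$, and let the voltage ratio exceed $1/\sqrt2$. The vectors with $v_1>0$ that satisfy the load equations and the voltage limits form the empty set, a point, or a single smooth arc parametrized by $v_1$. Along this arc every $|v_j|$ is strictly increasing.*

*Proof* Apply Theorem 2 with $\alpha=\min_j(V_j^{min})^2$. Each $W_j$ is increasing, so the voltage limits select a subinterval of $J$. The phasors are then determined by (1). □

### 4.2.1 Example

Consider one line of impedance $\mathrm ix$ that feeds a real demand $p$. The squared voltage at the root is $W+x^2p^2/W$, where $W$ is that of the load. This function turns at $W=xp$, where its value is $2W$. Hence the factor 2 in Definition 3 cannot be increased. Theorem 2 says that no passive tree loses invertibility within a narrower voltage range than this one line does.

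## 4.3 The covering theorem

From here until the end of Sect. 5, fix $\rho$ as in Theorem 1. Divide all voltages by $\min_jV_j^{min}$ and all powers by its square. The voltage limits then imply

$$1\le|v_j|^2\le b:=\rho^{-2}<2.\tag{5}$$

The next theorem extends the description by curves in [5] to any rank.

**Theorem 3** (the covering theorem) *Given $0<\eta<1$, one can compute in time $(C_\rho(L+\log(1/\eta)))^{O(k)}$ a list of $(C_\rho L)^{O(k)}$ polynomial maps*

$$\Psi:[-1,1]^{48k}\to\mathbb R^{3n}$$

*with the following property. If $\mathbf v$ satisfies (5) and the load equations, then $(\operatorname{re}\mathbf v,\operatorname{im}\mathbf v,|\mathbf v|)$ is within $\eta$, in the maximum norm, of a point in the image of one of the maps. The maps have rational coefficients, and their degrees and coefficient lengths are polynomial in $C_\rho(L+\log(1/\eta))$.*

The images may also contain points that are far from feasible. This is harmless, because the algorithm imposes all the constraints again.

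## 4.4 Solving the OPF problem

Substitute $\mathbf s=\mathcal Q_Z(\mathbf v)$ in (OPF), replace $|\mathbf v|$ by new variables $\mathbf u$, and add the constraints $u_j^2=|v_j|^2$ and $u_j\ge1$. Every constraint can now be written using polynomial inequalities $g(\mathbf y)\ge0$ in $\mathbf y=(\operatorname{re}\mathbf v,\operatorname{im}\mathbf v,\mathbf u)$. The values of $f$ and of the original constraints are kept in their original units.

From the coefficients, compute a common Lipschitz constant $\Gamma=2^{\mathrm{poly}(L)}\ge1$ of $f$ and all $g$ on $[-3,3]^{3n}$, for the maximum norm.

---

**Algorithm 1** The Covering Method

**Input:** an instance of (OPF) with voltage ratio at least $\rho$; an accuracy $\varepsilon$.

**Output:** a solution to accuracy $\varepsilon$.

**Steps:**

1. Compute the maps of Theorem 3 for $\eta=\varepsilon/(7\Gamma^2)$. For each of them define
$$X_\Psi(t)=\{\mathbf x\in[-1,1]^{48k}:\ \|\Psi(\mathbf x)\|_\infty\le2,\ \ g(\Psi(\mathbf x))\ge-\Gamma\eta\text{ for all }g,\ \ f(\Psi(\mathbf x))\le t\}.$$
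2. If every $X_\Psi(+\infty)$ is empty, report infeasibility.
3. By bisection, find $\Psi$ and $t$ such that $X_\Psi(t)\ne\emptyset$ and $t$ is within $\eta$ of the least value for which one of these sets is nonempty.
4. By bisection on the coordinates, find a rational $\hat{\mathbf x}$ with $\|\Psi(\hat{\mathbf x})-\Psi(\mathbf x)\|_\infty\le\eta$ for some $\mathbf x\in X_\Psi(t)$. Return the voltage part of $\Psi(\hat{\mathbf x})$.

---

*Proof of Theorem 1* We use the following result [4, Ch. 13]. Given $N$ polynomials of degree at most $\nu$ in $m$ variables, with coefficient length $\tau$, all sign vectors that they attain on $\mathbb R^m$ can be listed in $\tau^{O(1)}(N\nu)^{O(m)}$ bit operations.

To test whether $X_\Psi(t)$ meets a box, first list the sign vectors of the polynomials $f_i\circ\Psi$. For each sign vector the objective is a polynomial, so a second application of the result decides the question. Here $m=48k$, while $N$, $\nu$, $\tau$ and the number of bisection steps are polynomial in $C_\rho(L+\log(1/\varepsilon))$. This gives the running time.

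If $\mathbf v'$ is feasible, then some set $X_\Psi(f(\mathbf v')+\Gamma\eta)$ is nonempty by Theorem 3. Hence step 2 is correct, and step 3 gives $t\le f(\mathbf v')+2\Gamma\eta$.

The point $\Psi(\hat{\mathbf x})$ violates each constraint by at most $2\Gamma\eta$. In particular $u_j\ge1/2$ and $\big|u_j-|v_j|\big|\le4\Gamma\eta$. After replacing $\mathbf u$ by $|\mathbf v|$, the violations are at most $6\Gamma^2\eta\le\varepsilon$, and the objective is at most $f(\mathbf v')+7\Gamma^2\eta=f(\mathbf v')+\varepsilon$. □

# 5 Proofs of the structural theorems

## 5.1 Proof of the passive tree theorem

Dividing all $W_j$ and $z_j$ by $\alpha$ preserves (3), so we may take $\alpha=1$. Along with a demand $S(w)$ we follow the value $R=S+(2-w)S'$ that its tangent line takes at level 2. For $1\le w<2$ let

$$\mathcal K_w=\Big\{(S,R):\ 0\le R\le S,\quad\big|S-\tfrac w2R\big|\le\tfrac w2(R^p+R^q)\Big\}.$$

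By the triangle inequality, $\mathcal K_w$ is closed under addition. Squaring shows that, for $R\ge0$, the last condition is equivalent to

$$\psi(w,S,R):=R\cdot S+\frac w2R^pR^q-\frac{|S|^2}{w}\ge0.$$

Since $w\ge1$, we have $(d,d)\in\mathcal K_w$ for every $d\ge0$. The first lemma shows that the cone is also preserved along a line.

**Lemma 1** *Let $S$ be a smooth function of $w$, let $z\ge0$, and put*

$$\ell=|S|^2/w,\qquad\tilde w=w+2z\cdot S+|z|^2\ell,\qquad\tilde S=S+z\ell.$$

*Suppose that at some $w\in[1,2)$ we have $(S,S+(2-w)S')\in\mathcal K_w$ and $\tilde w<2$. Then, at this point,*

$$\tilde w'\ge\frac{2-\tilde w}{2-w}\qquad\text{and}\qquad\Big(\tilde S,\ \tilde S+(2-\tilde w)\frac{\tilde S'}{\tilde w'}\Big)\in\mathcal K_{\tilde w}.$$

*Proof* For $\theta\in[0,1]$ put

$$W_\theta=w+2\theta z\cdot S+\theta^2|z|^2\ell,\qquad S_\theta=S+\theta z\ell.$$

A prime denotes $\partial/\partial w$ and a dot denotes $\partial/\partial\theta$. We have the identities

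$$|S_\theta|^2=\ell W_\theta,\qquad\dot S_\theta=z\ell,\qquad\dot W_\theta=2z\cdot S_\theta.\tag{6}$$

At the given $w$, the hypothesis yields $S\ge0$ and $S'\le0$. Hence $1\le W_\theta<2$, $\ell'\le0$ and $S_\theta'\le0$. Let $I$ be the largest initial interval of $[0,1]$ on which $W_\theta'>0$. On $I$ define

$$\kappa=\frac{W_\theta'}{2-W_\theta},\qquad\tau=-\frac{S_\theta'}{\kappa}\ge0,\qquad R=S_\theta-\tau.$$

Differentiating the last and the first identity of (6) with respect to $w$ gives

$$\frac{\dot\kappa}{\kappa}=\frac{2z\cdot R}{2-W_\theta},\qquad-\frac{\ell'}{\kappa}=\ell+\frac{2(\ell-R\cdot S_\theta)}{W_\theta}.\tag{7}$$

Since $\dot\tau=-z\ell'/\kappa-\tau\dot\kappa/\kappa$, it follows that

$$\dot R=\frac{2(R\cdot S_\theta-\ell)}{W_\theta}\,z+\frac{2z\cdot R}{2-W_\theta}\,\tau.\tag{8}$$

We compare $R$ with the solution $U$ of

$$\dot U=-U^pU^q\,z,\qquad U(0)=R(0).$$

Each component of $U$ satisfies a homogeneous linear equation, so it stays nonnegative and is nonincreasing. Thus $U$ exists on $[0,1]$, and $0\le U\le R(0)\le S_\theta$.

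Let $\psi_\theta=\psi(W_\theta,S_\theta,U)=U\cdot S_\theta+\frac12W_\theta U^pU^q-\ell$. By (6),

$$\dot\psi_\theta=z^pU^p\Big(\ell-\frac{W_\theta}{2}(U^q)^2\Big)+z^qU^q\Big(\ell-\frac{W_\theta}{2}(U^p)^2\Big).$$

Wherever $\psi_\theta<0$ we have $\ell>U\cdot S_\theta\ge|U|^2$, and then $\dot\psi_\theta\ge0$ because $W_\theta<2$. As $\psi_0\ge0$, we conclude that $\psi_\theta\ge0$ throughout.

By (8), the difference $E=R-U$ satisfies $E(0)=0$ and

$$\dot E=\frac{2(E\cdot S_\theta+\psi_\theta)}{W_\theta}\,z+\frac{2(z\cdot E+z\cdot U)}{2-W_\theta}\,\tau.$$

This is a linear system whose matrix and forcing term have nonnegative entries. Therefore $E\ge0$, that is, $R\ge U\ge0$ on $I$.

By (7), $\kappa$ is nondecreasing, so on $I$

$$W_\theta'\ge\frac{2-W_\theta}{2-w}\ge\frac{2-\tilde w}{2-w}>0.$$

Hence $I=[0,1]$ and the first claim holds. Finally, $0\le R\le S_\theta$ and $\psi(W_\theta,S_\theta,R)\ge\psi_\theta\ge0$. At $\theta=1$ this is the second claim. □

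*Proof of Theorem 2* We use induction on the height, and add to the statement the claim

$$(\Phi,\ \Phi+(2-w)\Phi')\in\mathcal K_w,\qquad w\in J.\tag{9}$$

This claim implies the second part of (4).

Let $h$ be a child of the root. Since $J\ne\emptyset$, the subtree of $h$ has a nonempty interval $J_h$ and a function $\Phi_h$. Let $\tilde w_h$ and $\tilde S_h$ be the functions of Lemma 1 for $S=\Phi_h$ and $z=z_h$.

The derivative of $\tilde w_h$ is positive wherever $\tilde w_h<2$. Hence, once $\tilde w_h$ reaches 2, it never returns below 2. Also $\tilde w_h(w)\ge w$. Thus $\{\tilde w_h<2\}$ is an initial part of $J_h$, which $\tilde w_h$ maps increasingly, with a smooth inverse, onto $I_h=[\tilde w_h(\min J_h),2)$.

It follows that $J=[1,2)\cap\bigcap_hI_h$, and that the level $w$ determines the state uniquely and smoothly. At $w=\min J$, either $w=1$ or some child $h$ is at level $\min J_h$. In both cases some $W_j$ equals 1.

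With $d$ the demand of the root, $\Phi=d+\sum_h\tilde S_h\circ\tilde w_h^{-1}$. So the pair in (9) is the sum of $(d,d)$ and of pairs that lie in $\mathcal K_w$ by Lemma 1. This proves (9).

Lemma 1 also gives $0<dW_h/dw\le(2-W_h)/(2-w)$, and the chain rule yields the first part of (4). The argument includes the base case, in which the root has no children. □

## 5.2 Analytic continuation of a passive tree

With $b$ as in (5), set

$$\gamma=1-b/2,\qquad\alpha=1-\gamma/2,\qquad\delta_0=\gamma^2/4.$$

Then $\frac34<\alpha<1$ and $2\alpha=b+\gamma$. A state with all $W_j\in[1,b]$ is $\alpha$-admissible, and from now on the functions of Theorem 2 refer to this $\alpha$.

**Lemma 2** *Suppose that a passive tree has a state of level $w_0$ with all $W_j\in[1,b]$. Then $S_j(w)$ and $w-W_j(w)$ are power series in $1/w$ with nonnegative rational coefficients. Their first $N$ terms can be computed from the data in time $\mathrm{poly}(L,N)$. On the disc $|\zeta-w_0|\le\delta_0$ the series converge, with tails at most $2^{\mathrm{poly}(L)}(1-\delta_0/2)^N$, and*

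$$\tfrac12\le|W_j(\zeta)|\le5,\qquad|z_j|\,|S_j(\zeta)|\le2,\qquad[\Phi(\zeta)-\Phi(w_0)]\le\gamma^{-1}|\zeta-w_0|\,\Phi(w_0).\tag{10}$$

*Proof* On $[w_-,w_0]$, (4) gives $W_j'\le1/\gamma$. Some $W_j$ increases by at least $1-\alpha=\gamma/2$ over this interval. Hence $w_0-w_-\ge2\delta_0$.

Let $\boldsymbol\ell$ be the vector of the $\ell_j$ at non-root nodes. By (3), both $S_j$ and the drop $B_j=w-W_j$ are affine functions of $\boldsymbol\ell$ with nonnegative coefficients. The equations $\ell_jW_j=|S_j|^2$ become

$$\boldsymbol\ell=\frac1wF(\boldsymbol\ell),\qquad F_j(\boldsymbol\ell)=|S_j(\boldsymbol\ell)|^2+B_j(\boldsymbol\ell)\,\ell_j,$$

where $F$ is quadratic with nonnegative coefficients. This equation determines recursively a formal solution $\hat{\boldsymbol\ell}=\sum_{m\ge1}\mathbf a_mw^{-m}$, with $\mathbf a_m\ge0$.

If $Q$ is a common denominator of the coefficients of $F$, then $Q^{2m-1}\mathbf a_m$ is an integer vector with entries at most $2^{m\,\mathrm{poly}(L)}$. So the recursion runs in polynomial time.

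Fix $w\in J$. The partial sums satisfy $\hat{\boldsymbol\ell}_{N+1}\le F(\hat{\boldsymbol\ell}_N)/w$, so by induction they are bounded by the vector $\boldsymbol\ell(w)$ of the admissible state. The series therefore converges to a solution whose drops are no larger than those of that state. This solution is again $\alpha$-admissible, and by uniqueness it equals $\boldsymbol\ell(w)$.

In an admissible state, (3) gives $|z_j|^2\ell_j\le1$, and so $|z_j||S_j|\le2$. In particular, all the series are at most $2^{\mathrm{poly}(L)}$ at $w_0-2\delta_0$. On the disc we have $|\zeta|\ge w_1:=w_0-\delta_0$, which gives the bound on the tails.

Because the coefficients are nonnegative, $[S_j(\zeta)]\le S_j(w_1)$ and $|B_j(\zeta)|\le B_j(w_1)\le w_1-\alpha$. This gives the first two bounds in (10). Finally, $\Phi(w)/(2\alpha-w)$ is nondecreasing by (4), and therefore

$$[\Phi'(\zeta)]\le-\Phi'(w_1)\le\frac{\Phi(w_1)}{2\alpha-w_1}\le\frac{\Phi(w_0)}{2\alpha-w_0}\le\frac{\Phi(w_0)}{\gamma}.$$

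Integration from $w_0$ to $\zeta$ gives the third bound. □

## 5.3 Cutting the network into pieces

Choose a spanning tree $T$ of $G$. Let $A'$ consist of $A$ and the endpoints of the edges outside $T$, so that $|A'|\le2k$. A node outside $A'$ is passive, and all its edges lie in $T$.

Let $T'$ be the smallest subtree of $T$ containing $A'$. A node is a **terminal** if it belongs to $A'$ or has degree at least 3 in $T'$. There are at most $4k$ terminals, and deleting them from $T'$ leaves at most $4k$ paths.

Deleting the edges of $T'$ from $T$ leaves one passive tree rooted at each node of $T'$. If its root is a terminal, we give the root demand zero. We call this the *attached tree* of the node.

Now fix a vector $\mathbf v$ that satisfies (5) and the load equations. On each attached tree it induces the unique $\alpha$-admissible state of its level.

Consider one of the paths $j_1,\dots,j_r$, lying between the terminals $j_0$ and $j_{r+1}$. Let $S_i^-$ and $S_i^+$ be the powers that arrive at $j_i$ from $j_{i-1}$ and from $j_{i+1}$. Their sum is the demand of the attached tree, so $S_i^-+S_i^+\ge0$.

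Let $\pi$ be the largest index in $\{1,\dots,r\}$ with $e\cdot S_\pi^-\ge0$, and let $\pi=0$ if there is none. If $\pi<r$, then $e\cdot S_{\pi+1}^+>0$. We cut the path into the two sequences

$$(j_\pi,j_{\pi-1},\dots,j_1)\qquad\text{and}\qquad(j_{\pi+1},\dots,j_r).$$

A **piece** is such a sequence, if nonempty, or a single terminal, together with the attached trees. There are at most $12k$ pieces, and they partition $\mathcal V$.

Renumber the sequence of a piece as $0,\dots,m$. Let $z_i$ be the impedance between $i$ and $i+1$, let $W_i$ be the squared voltage at $i$, and let $\Phi_i$ be the function of its attached tree. Let $S_i$ be the power $S^-$ for the first kind of sequence and $S^+$ for the second. For a terminal, put $S_0=0$. Then

$$\ell_i=\frac{S_i\cdot S_i}{W_i},\qquad W_{i+1}=W_i+2z_i\cdot S_i+|z_i|^2\ell_i,\qquad S_{i+1}=S_i+z_i\ell_i+\Phi_{i+1}(W_{i+1}),\tag{11}$$

and the choice of the cut ensures that

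$$e\cdot S_0\ge0.\tag{12}$$

Condition (12) prevents the flow from nearly cancelling further along the sequence. This is what makes the recursion stable.

Let $\Lambda$ be the sum of $|z|$ over all lines, let $\mu=\|S_0\|_\infty$, and let $M$ be a power of two with

$$\max(\mu,1/\Lambda)\le M\le2\max(\mu,1/\Lambda).$$

**Lemma 3** *There is $\delta>0$, depending only on $\rho$, with the following property. Start (11) from complex values $\tilde W_0\in\mathbb C$ and $\tilde S_0\in\mathbb C^2$ with*

$$|\tilde W_0-W_0|\le\delta,\qquad[\tilde S_0-S_0]\le\delta Me.$$

*Then the recursion is well defined, $|\tilde W_i-W_i|\le\delta_0/2$ for all $i$, and the products $|z_i||\tilde S_i|$ are bounded by an absolute constant.*

*Proof* **Bounds on the real solution.** By (12), $\mu=\max(S_0^p,S_0^q)$. Since $S_i\ge S_0+\sum_{h<i}z_h\ell_h$, we have $|S_i|\ge\mu$ and $\ell_i\ge\mu^2/2$. Put $Z=\sum_iz_i$. Summing the second equation of (11) gives

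$$1\ge W_m-W_0\ge2Z\cdot S_0+\tfrac12\mu^2|Z|^2\ge-2\sqrt2\,\mu|Z|+\tfrac12(\mu|Z|)^2.$$

Hence $\mu|Z|\le6$. Since $|Z|\le\Lambda$, we get $M|Z|\le12$.

Define the nondecreasing positive vectors

$$D_i=S_i-S_0+Me=Me+\sum_{h<i}z_h\ell_h+\sum_{1\le h\le i}\Phi_h(W_h).$$

They satisfy $[S_i]\le D_i$ and $0\le D_i-S_i\le2Me$, so $|D_i|^2\le4\ell_i+16M^2$. Also,

$$\sum_i\big(2z_i\cdot D_i+|z_i|^2\ell_i\big)=W_m-W_0+2Z\cdot(Me-S_0)\le1+4M\,Z\cdot e.$$

All terms on the left are nonnegative, and $\sum_i|z_i|^2\le|Z|^2$. With $\omega_i=z_i\cdot D_i+|z_i|^2|D_i|^2$, these bounds give an absolute constant $C_0$ such that

$$\sum_i\omega_i\le C_0,\qquad\sum_{h<i}|D_h|^2z_h\le C_0D_i.\tag{13}$$

**Bounds on the perturbation.** Let $\Delta$ denote the complex value minus the real one. Put

$$a_i=\max\Big(\delta,\ \max_{h\le i}|\Delta W_h|\Big),\qquad\lambda_i=\max\Big(a_i,\ \max_{h\le i}\frac{|\Delta\ell_h|}{|D_h|^2}\Big),$$

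$$E_i=\sum_{h<i}\lambda_h|D_h|^2z_h,\qquad Y_i=\delta^2+\sum_{h<i}\omega_h\lambda_h^2.$$

We prove by induction that the values with index $i$ are defined, that $a_i\le\delta_0/2$, and that $\lambda_i\le C_1\sqrt{Y_i}$. The constant $C_1$ is chosen below. The letter $C$ denotes constants that depend on $\rho$, but not on $C_1$ or $\delta$.

Assume these claims for all indices $h<i$. Then $Y_{h+1}\le(1+C_1^2\omega_h)Y_h$, and so

$$Y_i\le\delta^2\exp(C_1^2C_0).\tag{14}$$

By (11) and the last bound in (10), we have, whenever $a_h\le\delta_0$,

$$[\Delta S_h]\le\delta Me+E_h+\gamma^{-1}a_h\sum_{1\le g\le h}\Phi_g(W_g)\le E_h+Ca_hD_h.\tag{15}$$

The sequence $\lambda_h$ is nondecreasing, so (13) gives $E_h\le C_0\lambda_hD_h$ for $h<i$. Thus $[\Delta S_h]\le C\lambda_hD_h$, and (11) gives $|\Delta W_{h+1}-\Delta W_h|\le C\omega_h\lambda_h$. By the Cauchy–Schwarz inequality and (13),

$$a_i\le\delta+C\sum_{h<i}\omega_h\lambda_h\le C\sqrt{Y_i}.$$

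For small $\delta$, (14) now shows that $a_i\le\delta_0/2$. Hence $\tilde S_i$ and $\tilde\ell_i$ are defined, and (15) holds for $h=i$.

Next, for $h<i$,

$$|E_{h+1}|^2-|E_h|^2=\lambda_h|D_h|^2\big(2z_h\cdot E_h+\lambda_h|z_h|^2|D_h|^2\big)\le C|D_i|^2\omega_h\lambda_h^2.$$

Summing gives $|E_i|\le C|D_i|\sqrt{Y_i}$. By (15), $|\Delta S_i|\le C|D_i|\sqrt{Y_i}$, which is at most $|D_i|$ for small $\delta$. Since $|\tilde W_i|\ge1/2$ and $\ell_i\le|D_i|^2$,

$$|\Delta\ell_i|=\frac{|2S_i\cdot\Delta S_i+\Delta S_i\cdot\Delta S_i-\ell_i\Delta W_i|}{|\tilde W_i|}\le C|D_i|^2\sqrt{Y_i}.$$

Choose $C_1$ larger than all the constants $C$, and then choose $\delta$ small enough by means of (14). This closes the induction. Finally, $|z_i||\tilde S_i|\le2|z_i||D_i|\le2\sqrt{C_0}$. □

## 5.4 Proof of the covering theorem

We need a standard interpolation estimate.

**Lemma 4** *Let $\phi$ be holomorphic, with $|\phi|\le B$, on a neighborhood of $\{\mathbf x\in\mathbb C^4:\|\mathbf x\|_\infty\le32\}$. Let $P$ be a polynomial of degree at most $\nu\ge1$ in each variable. If $|P-\phi|\le\eta'$ at the $(\nu+1)^4$ equally spaced grid points of $[-1,1]^4$, then $|P-\phi|\le2^{-\nu}B+16^\nu\eta'$ on $[-1,1]^4$.*

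*Proof* By Cauchy's estimates on lines through the origin, the Taylor polynomial $P_0$ of total degree $\nu$ is within $32^{-\nu}B/31$ of $\phi$ on $[-1,1]^4$. In one variable, the $i$-th Lagrange basis polynomial is bounded on $[-1,1]$ by $\binom\nu i$. Hence the maximum of $|P-P_0|$ on the cube is at most $16^\nu$ times its maximum on the grid. The triangle inequality completes the proof. □

*Proof of Theorem 3* **Analytic charts.** Fix $\mathbf v$ and one of its pieces. Let $v$ be the voltage at node 0 of the piece, and consider the four parameters

$$\mathbf t=(\operatorname{re}v,\ \operatorname{im}v,\ S_0^p/M,\ S_0^q/M)\in[-2,2]^4.$$

They determine all voltages in the piece. We put $W_0=t_1^2+t_2^2$, run (11), evaluate the series of Lemma 2 on the attached trees, and recover the phasors by (1).

Write (1) in real and imaginary parts. By Lemmas 2 and 3, the functions $\operatorname{re}v_j$ and $\operatorname{im}v_j$ of $\mathbf t$ extend holomorphically to a polydisc around the true parameters, whose radius depends only on $\rho$. So do the functions $|v_j|=\sqrt{W_j}$, since $W_j$ does not vanish there. Each line contributes a factor bounded by an absolute constant, so all these functions are bounded by $B=2^{O(n)}$.

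Choose a sufficiently small rational mesh $\chi>0$, depending only on $\rho$. There is a center $\mathbf c\in\chi\mathbb Z^4\cap[-2,2]^4$ such that the true parameters equal $\mathbf c+\chi\mathbf x$ for some $\mathbf x\in[-1,1]^4$. As functions of $\mathbf x$, the functions above satisfy the hypothesis of Lemma 4. Take $\nu=O(n+\log(1/\eta))$ with $2^{-\nu}B\le\eta/2$, and $\eta'=16^{-\nu}\eta/2$. Interpolating their values, known to within $\eta'$, gives polynomials with error at most $\eta$.

**Computing the values.** The evaluation at a grid point uses only the piece, $M$ and $\mathbf c$. It has $O(n)$ stages. By Lemmas 2 and 3, all denominators and radicands are at least $1/2$, and each series is evaluated in the inner half of its disc. Each stage is therefore Lipschitz, with constant $C_\rho2^{\mathrm{poly}(L)}$, within a distance of the exact values equal to the reciprocal of this constant.

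Consequently, accuracy $\eta'$ is reached with a working precision and a number of series terms that are polynomial in $C_\rho(L+\log(1/\eta))$. The evaluation and the interpolation take polynomial time.

**Enumeration.** The construction depends on $\mathbf v$ only through three choices:

- the index $\pi$ of each path, which has at most $n$ values;
- the scale $M$ of each piece, which has $\mathrm{poly}(L)$ values, because (5) gives $|S_0|\le4/\min|z|$;
- the center $\mathbf c$ of each piece, which has $O(\chi^{-4})$ values.

We run through all $(C_\rho L)^{O(k)}$ combinations. For each one we attempt the computation above, and discard the combination if an operation is undefined or the polynomial time bound is exceeded. Otherwise we assemble the polynomials of its at most $12k$ pieces, with four separate variables for each piece, into one map $\Psi$.

The combination that belongs to a given $\mathbf v$ is not discarded, and the image of its map passes within $\eta$ of $(\operatorname{re}\mathbf v,\operatorname{im}\mathbf v,|\mathbf v|)$. □

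# 6 Sharpness of the main theorem

Both reductions use radial networks, the zero objective and no constraints $g_i$. A positive instance gives a feasible network, and a negative instance gives one with no $\varepsilon$-feasible vector. An algorithm as in Definition 2 must distinguish the two cases.

## 6.1 The voltage threshold

As in [17], we encode a subset sum in a star. Here the binary choices are made by loads rather than by generators.

**Theorem 4** *Fix $0<\rho<1/\sqrt2$. Feasibility of (OPF) is NP-hard for radial networks with $k=1$ and voltage ratio at least $\rho$. Unless $\mathrm P=\mathrm{NP}$, these instances cannot be solved to accuracy $\varepsilon$ in time polynomial in $L$ and $\log(1/\varepsilon)$.*

*Proof* Rational points are dense on a circle of rational radius. So we can fix positive rationals $\sigma,V,\xi,\beta$ with

$$V\ge\rho(1+\sigma),\qquad V^2\le\tfrac12-\beta,\qquad\xi^2+\beta^2=\tfrac14.$$

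All constants below depend only on these numbers.

The NP-complete Partition problem [16] asks, for positive integers $m_1,\dots,m_N$, whether $\sum_i\chi_im_i=0$ for some signs $\chi_i=\pm1$. Put $M=\sum_im_i$ and $S_\circ=M(1+\mathrm i/(2\xi))$. The network has the following parts:

- a root, whose voltage magnitude is fixed at $1+\sigma$;
- a hub with zero demand and voltage magnitude fixed at 1, joined to the root by the impedance $z_0=\sigma S_\circ/|S_\circ|^2$;
- for each $i$, a leaf with demand $m_i$ and voltage limits $[V,1]$, joined to the hub by the impedance $\mathrm i\xi/m_i$.

This is a restricted radial network in the sense of [5], with voltage ratio at least $\rho$.

By (2), the squared voltage of leaf $i$ satisfies $W_i+\xi^2/W_i=1$. Thus $W_i=\frac12-\chi_i\beta$ with $\chi_i=\pm1$, and both values respect the limits. The hub sends the power $m_i\big(1+\mathrm i(\frac12+\chi_i\beta)/\xi\big)$ to this leaf. It therefore receives $S_\circ+\mathrm iy$, where

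$$y=\frac\beta\xi\sum_i\chi_im_i,\qquad|y|<\operatorname{im}S_\circ.$$

The squared root voltage is $H(y)=|1+z_0(S_\circ+\mathrm iy)^*|^2$. We have $H(0)=(1+\sigma)^2$, and $H'(y)\ge2\operatorname{im}z_0\ge c_1/M$ in the stated range of $y$, for a constant $c_1>0$. So the network is feasible exactly when a partition exists.

Now let $\mathbf v$ be $\varepsilon$-feasible, with $\varepsilon$ small. Equation (2) gives $W_i+\xi^2/W_i=1+O(\varepsilon)$, so $W_i=\frac12-\chi_i\beta+O(\varepsilon)$ for some signs $\chi_i$. The hub receives $S_\circ+\mathrm iy+O(M\varepsilon)$. Since $|z_0|=O(1/M)$, the root limits force $H(y)=H(0)+O(\varepsilon)$. Hence $\sum_i\chi_im_i=O(M\varepsilon)$. For $\varepsilon=c_2/M$ with a small constant $c_2$, this integer is zero. □

## 6.2 The exponent

The exponential time hypothesis (ETH) asserts that 3-SAT with $n$ variables cannot be decided in time $2^{o(n)}$. In the $k$-SUM problem we are given $k\le N$ lists, each of at most $N$ integers of $O(k\log N)$ bits. The question is whether one number can be chosen from each list so that the sum is zero. Pătraşcu and Williams [19] proved that an algorithm with running time $N^{o(k)}$ would refute ETH.

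**Theorem 5** *Fix $0<\rho<1$. Under ETH, instances of (OPF) with voltage ratio at least $\rho$ cannot be solved to accuracy $\varepsilon$ in time $(L+\log(1/\varepsilon))^{o(k)}$. This holds even for radial networks in which all demands are zero.*

*Proof* Let the numbers of a $k$-SUM instance lie in $[-M,M]$, where $M\ge1$. Put $\mu=1/(16k)$, $\eta=(CkMN)^{-3}$ and $\varepsilon=\eta^3$, where $C$ is a large integer depending on $\rho$.

**The network.** A passive hub, with voltage magnitude fixed at 1, is joined to the root by the impedance 1. The root has the limits $1\pm\eta/2$. For each list, a path of passive nodes leads from the hub to an active leaf, whose voltage magnitude is also fixed at 1. The rank is $k+1$.

Consider a list $a_1<\dots<a_r$, and put $a_0=-3M$ and $a_{r+1}=3M$. The nodes of its path, from the hub to the leaf, carry the labels $-1,0,\omega_0,\dots,\omega_r,1$, where

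$$\omega_j=\alpha_j-\tfrac{\mathrm i}2\eta\kappa_j(a_j+a_{j+1}),\qquad\alpha_j=\frac{j+1}{2(r+1)},\qquad\kappa_j=1-\alpha_j^2.$$

Consecutive nodes with labels $\omega$ and $\omega'$ are joined by the impedance $(1+\mathrm i)(\omega'-\omega)/2$. It is nonnegative because $|\operatorname{im}(\omega'-\omega)|\le\operatorname{re}(\omega'-\omega)$.

The node labelled 0 has the lower limit $1-2\eta^2M^2$. The node labelled $\omega_j$ has the upper limit

$$1+\tfrac12\eta^2\kappa_j(a_ja_{j+1}+\mu).$$

All remaining limits are $1\pm\lambda$, for a fixed rational $\lambda\in(0,\frac14]$ with $(1-\lambda)/(1+\lambda)\ge\rho$. For large $C$ the voltage ratio is at least $\rho$.

**Exact solutions of the load equations.** Rotate the voltages so that the hub has voltage 1. Write the voltage of a leaf as $(1+\mathrm i\eta y)/(1-\mathrm i\eta y)$, with $y\in\mathbb R\cup\{\infty\}$. The current is constant along its path, so the node labelled $\omega$ has voltage $(1+\mathrm i\eta y\omega)/(1-\mathrm i\eta y)$.

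At the label 0 the magnitude is $(1+\eta^2y^2)^{-1/2}$. For $|y|\le3M$, the magnitude at the label $\omega_j$ is

$$1+\tfrac12\eta^2\kappa_j\big(a_ja_{j+1}-(y-a_j)(y-a_{j+1})\big)+O(\eta^4M^4).\tag{16}$$

If the parameters $y_1,\dots,y_k$ of all the leaves are in this range, summing the currents gives

$$|v_1|=1-\eta\sum_iy_i+O(k^2\eta^2M^2).\tag{17}$$

If the $k$-SUM instance has a solution, take its numbers as the $y_i$. Then $(y-a_j)(y-a_{j+1})\ge0$ for every path and every $j$, and all limits hold by (16) and (17).

**The converse.** Let $\mathbf v$ be $\varepsilon$-feasible. The currents injected at passive nodes are $O(\varepsilon)$, and the absolute values of the impedances along each path sum to $O(1)$. So, after rotation, $\mathbf v$ is within $O(kN\varepsilon)$ of the exact solution with the same leaf angles. For large $C$, this error and the error in (16) are arbitrarily small fractions of $\mu\eta^2$, and the error in (17) is an arbitrarily small fraction of $\eta$.

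On each path, the limit at the label 0 gives $|y|\le\frac52M$. The upper limits then give $(y-a_j)(a_{j+1}-y)<2\mu$ for every $j$. Since $a_{j+1}-a_j\ge1$, the number $y$ is within $4\mu=1/(4k)$ of some $a_j$, and this cannot be $a_0$ or $a_{r+1}$.

The root limits give $|\sum_iy_i|<3/4$. The selected list entries therefore have a sum of absolute value less than 1, so their sum is zero.

Both $L$ and $\log(1/\varepsilon)$ are polynomial in $N$. The running time in the statement would thus solve $k$-SUM in time $N^{o(k)}$. □

# References

1. Aolaritei, L., Bolognani, S., Dörfler, F.: Hierarchical and distributed monitoring of voltage stability in distribution networks. IEEE Trans. Power Syst. 33(6), 6705–6714 (2018)
2. Baran, M.E., Wu, F.F.: Optimal sizing of capacitors placed on a radial distribution system. IEEE Trans. Power Deliv. 4(1), 735–743 (1989)
3. Barvinok, A.I.: Feasibility testing for systems of real quadratic equations. Discrete Comput. Geom. 10, 1–13 (1993)
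4. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer, Berlin (2006)
5. Beck, A., Beck, Y., Levron, Y., Shtof, A., Tetruashvili, L.: Globally solving a class of optimal power flow problems in radial networks by tree reduction. J. Glob. Optim. 72, 373–402 (2018)
6. Bienstock, D., Muñoz, G.: LP formulations for polynomial optimization problems. SIAM J. Optim. 28(2), 1121–1150 (2018)
7. Bienstock, D., Verma, A.: Strong NP-hardness of AC power flows feasibility. Oper. Res. Lett. 47(6), 494–501 (2019)
8. Bolognani, S., Zampieri, S.: On the existence and linear approximation of the power flow solution in power distribution networks. IEEE Trans. Power Syst. 31(1), 163–172 (2016)
9. Chiang, H.-D., Baran, M.E.: On the existence and uniqueness of load flow solution for radial distribution power networks. IEEE Trans. Circuits Syst. 37(3), 410–416 (1990)
10. Dai, X.: DistFlow and its conic relaxation: regularity, monotonicity, and hybrid exactness via graph decomposition. arXiv:2610.41220 (2026)
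11. Dvijotham, K., Chertkov, M., Van Hentenryck, P., Vuffray, M., Misra, S.: Graphical models for optimal power flow. Constraints 22(1), 24–49 (2017)
12. Dvijotham, K., Mallada, E., Simpson-Porco, J.W.: High-voltage solution in radial power networks: existence, properties, and equivalent algorithms. IEEE Control Syst. Lett. 1(2), 322–327 (2017)
13. Etessami, K., Yannakakis, M.: Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. J. ACM 56(1), Article 1 (2009)
14. Farivar, M., Low, S.H.: Branch flow model: relaxations and convexification, part I. IEEE Trans. Power Syst. 28(3), 2554–2564 (2013)
15. Gan, L., Li, N., Topcu, U., Low, S.H.: Exact convex relaxation of optimal power flow in radial networks. IEEE Trans. Autom. Control 60(1), 72–87 (2015)
16. Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman, San Francisco (1979)
17. Lehmann, K., Grastien, A., Van Hentenryck, P.: AC-feasibility on tree networks is NP-hard. IEEE Trans. Power Syst. 31(1), 798–801 (2016)
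18. Low, S.H.: Convex relaxation of optimal power flow, part II: exactness. IEEE Trans. Control Netw. Syst. 1(2), 177–189 (2014)
19. Pătraşcu, M., Williams, R.: On the possibility of faster SAT algorithms. In: Proceedings of the 21st ACM-SIAM Symposium on Discrete Algorithms, pp. 1065–1075 (2010)
20. Trias, A.: The holomorphic embedding load flow method. In: IEEE Power and Energy Society General Meeting (2012)
21. Wang, C., Bernstein, A., Le Boudec, J.-Y., Paolone, M.: Explicit conditions on existence and uniqueness of load-flow solutions in distribution networks. IEEE Trans. Smart Grid 9(2), 953–962 (2018)
22. Yomdin, Y.: Analytic reparametrization of semi-algebraic sets. J. Complex. 24(1), 54–76 (2008)
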